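\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\textbf{On the Limiting FWER of Stepwise Multiple Testing Procedures: An Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Procedures that control the familywise error rate (FWER) can be very conservative when the test statistics are correlated. Dey proved that, for normal statistics with bounded means and with correlations eventually bounded below by a positive constant, the FWER of every FWER-controlling step-down procedure tends to zero as the number of hypotheses grows. That proof combines Slepian's inequality, an asymptotic analysis of the equicorrelated model and an optimality theorem for Holm's method. We give a short proof that needs none of the three. Subtracting a multiple of one test statistic from the others lowers their variances, and Boole's inequality then gives the result. Only one row of the correlation matrix enters the argument. The same estimate yields the limiting zero results for Hochberg's and Hommel's procedures, which we extend from equicorrelation to all correlations bounded away from zero and one. We close with the consequences for power.
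\end{abstract}

\section{Introduction}

Test statistics in large studies often share a source of noise. Treatments may be compared with the same control group, and gene expression levels may be measured in the same batch. Classical procedures for controlling the familywise error rate (FWER) take no account of the resulting correlation, so it is natural to ask how much of the nominal level they actually use.

Proschan and Shaw \cite{PS} showed that the Bonferroni FWER for dependent normal statistics can tend to zero as the number of tests grows. Das and Bhandari \cite{DasB} gave the asymptotic bound $\alpha(1-\rho)$ at level $\alpha$ and equicorrelation $\rho$. Dey and Bhandari \cite{DB} proved that the limit is zero for every $\rho>0$, and passed to general positive correlations by Slepian's inequality \cite{Slepian}. The main theorem of Dey \cite[Theorem 3.3]{Dey} extends this conclusion to all step-down procedures that control the FWER. That paper also treats Hochberg's and Hommel's procedures under equicorrelation, and asks how they behave under general dependence.

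The proof of Dey's theorem has three ingredients. A theorem of Gordon and Salzman \cite{GS} reduces a general step-down procedure to Holm's. Slepian's inequality reduces a general correlation matrix to an equicorrelated one. The equicorrelated probability is then written as an integral, whose limit is found in \cite{DB} from Mills' ratio, the asymptotics of normal quantiles and dominated convergence. The later treatment \cite{Dey24} keeps both reductions, with a comparison inequality for elliptical distributions in place of Slepian's, and finds the limit by l'H\^opital's rule. Datta and Dey \cite{DD} study the equicorrelated integral through extreme value theory.

We prove the theorem directly, from one variance computation, a one-line estimate of a normal tail and Boole's inequality. The point is that one of the test statistics can itself serve as the common factor. The residuals left after removing it are dependent, but Boole's inequality needs only their variances. No comparison with another model is therefore required.

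The separate devices have precedents. Subtracting one coordinate of a normal vector from the others is standard in the study of Gaussian maxima; see, e.g., \cite[Chapter 3]{LT}. The closest earlier argument we know is in \cite[Theorems 3.1, 3.2 and 4.1]{Dey24}. It splits the equicorrelated integral according to the size of the common factor, uses the rapid decay of the density under a shift, and sets finitely many indices aside by Boole's inequality.

Section 2 fixes the notation. Section 3 contains the whole proof of the main theorem and relies on no outside result. Section 4 applies the same estimate to Hochberg's and Hommel's procedures, Section 5 deals with power, and Section 6 concludes.

\section{Preliminaries}

\subsection{Testing Framework}

As in \cite{Dey}, let $(X_1,\dots,X_n)$ be jointly normal with means $\mu_i\ge0$, unit variances and correlation matrix $\Sigma_n=(\rho_{ij})$, which may be singular. We test
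$$H_{0i}:\mu_i=0\quad\text{against}\quad H_{1i}:\mu_i>0,\qquad 1\le i\le n.$$
The global null is the case in which all the means vanish. Put $\mu^\star=\sup_i\mu_i$ and $Y_i=X_i-\mu_i$. Write $\phi$ for the standard normal density and $\Psi(x)=\int_x^\infty\phi(t)\,dt$ for its upper tail. The $p$-values are $P_i=\Psi(X_i)$, with order statistics $P_{(1)}\le\dots\le P_{(n)}$.

A multiple testing procedure (MTP) $T$ makes $R_n(T)$ rejections, of which $V_n(T)$ are rejections of true nulls. Thus
\begin{equation}\label{fwer}
FWER_T(n,\alpha,\Sigma_n)=\PP(V_n(T)\ge1)\le\PP(R_n(T)\ge1).
\end{equation}

By $\liminf\rho_{ij}$ we mean $\lim_{m\to\infty}\inf_{m\le i<j}\rho_{ij}$, and $\limsup\rho_{ij}$ is defined in the same way. The condition $\liminf\rho_{ij}>0$ holds, in particular, if all the correlations, or all but finitely many, exceed a positive constant. It provides an index $m$ and a number $r\in(0,1)$, neither depending on $n$, such that
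\begin{equation}\label{row}
\rho_{im}\ge r\qquad\text{for all } m\le i\le n.
\end{equation}

\subsection{Stepwise Procedures}

Fix cutoffs $0\le u_1\le\dots\le u_n\le1$, which may depend on $n$ and on the level $\alpha$. The \emph{step-down} MTP rejects the hypothesis belonging to $P_{(i)}$ when $P_{(j)}\le u_j$ for every $j\le i$. The \emph{step-up} MTP rejects it when $P_{(j)}\le u_j$ for some $j\ge i$. For a step-down MTP $T$ we therefore have
\begin{equation}\label{first}
\{R_n(T)\ge1\}=\{P_{(1)}\le u_1\}.
\end{equation}

\begin{example}
The constant cutoffs $\alpha/n$ and $1-(1-\alpha)^{1/n}$ give the procedures of Bonferroni and \v{S}id\'ak \cite{Sidak}, respectively.
\end{example}

\begin{example}
With $u_i=\alpha/(n-i+1)$, the step-down MTP is Holm's \cite{Holm} and the step-up MTP is Hochberg's \cite{Hochberg}.
\end{example}

Hommel's procedure \cite{Hommel} is defined differently. Let $J$ be the largest $j\in\{1,\dots,n\}$ such that $P_{(n-j+l)}>l\alpha/j$ for all $l=1,\dots,j$. The procedure rejects $H_{0i}$ when $P_i\le\alpha/J$. If there is no such $j$, it rejects every hypothesis.

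\section{Limiting FWER of Step-down Procedures}

The following theorem contains Theorem 3.3 and Corollary 3.2 of \cite{Dey}.

\begin{theorem}\label{main}
Assume that $\liminf\rho_{ij}>0$, or merely that \eqref{row} holds, and that $\mu^\star<\infty$. Let $T$ be a step-down MTP that controls the FWER at level $\alpha\in(0,1)$; control under the global null with independent statistics is enough. Then, whichever hypotheses are true,
$$\lim_{n\to\infty}FWER_T(n,\alpha,\Sigma_n)=\lim_{n\to\infty}\PP(R_n(T)\ge1)=0.$$
\end{theorem}

We deduce it from an estimate for the smallest $p$-value.

\begin{lemma}\label{key}
If \eqref{row} holds and $\mu^\star<\infty$, then $\PP(P_{(1)}\le K/n)\to0$ for every fixed $K>0$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{key}}]
For $n>\max(m,2K)$, define $c=c_n>0$ by $\Psi(c)=K/n$. Then $c\to\infty$, and $P_i\le K/n$ means $X_i\ge c$. Put $s=\sqrt{1-r^2}<1$. For $i\ge m$, the centered normal variable $D_i=Y_i-rY_m$ has variance
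$$1-2r\rho_{im}+r^2\le s^2.$$
Consequently,
$$\PP\big(D_i\ge s(c+1)\big)\le\Psi(c+1)=\int_c^\infty e^{-x-1/2}\phi(x)\,dx\le e^{-c}\,\frac Kn.$$
Now $X_i=\mu_i+rY_m+D_i$. So if $X_i\ge c$ for some $i\ge m$, then either $D_i\ge s(c+1)$ or $rY_m\ge(1-s)c-s-\mu^\star$. Treating the indices $i<m$ separately, we obtain from Boole's inequality
\begin{equation}\label{bound}
\PP\Big(P_{(1)}\le\frac Kn\Big)\le(m-1)\Psi(c-\mu^\star)+Ke^{-c}+\Psi\Big(\frac{(1-s)c-s-\mu^\star}{r}\Big).
\end{equation}
All three terms tend to zero, because $c\to\infty$ and $s<1$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{main}}]
Under the global null with independent statistics, the $p$-values are independent and uniform. By \eqref{first}, control of the FWER in that case gives
$$1-\alpha\le(1-u_1)^n\le e^{-nu_1}.$$
Hence $u_1\le K/n$ with $K=-\log(1-\alpha)$. Returning to the given model, \eqref{fwer}, \eqref{first} and Lemma \ref{key} yield
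\[
FWER_T(n,\alpha,\Sigma_n)\le\PP(R_n(T)\ge1)\le\PP(P_{(1)}\le K/n)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{remark}
In \cite{Dey}, FWER control is used through the theorem of \cite{GS}, which assumes control under arbitrary dependence and gives $u_1\le\alpha/n$. Our assumption is weaker. For instance, it admits \v{S}id\'ak's procedure, whose cutoff exceeds $\alpha/n$ for $n\ge2$. Control at the given $\Sigma_n$ alone would not suffice: if every $u_i$ is the $\alpha$-quantile of $P_{(1)}$ under the global null with correlation matrix $\Sigma_n$, the FWER under that null is $\alpha$ for all $n$.
\end{remark}

\begin{remark}
The correlations not mentioned in \eqref{row} are unrestricted and may be negative. Moreover, \eqref{bound} is a finite-sample bound, so the means and correlations may change with $n$ as long as $m$ and $r$ stay fixed. The bound still tends to zero if $\max_{i\le n}\mu_i=o(c_n)$, that is, if the largest mean is $o(\sqrt{\log n})$.
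\end{remark}

\section{Hochberg's and Hommel's Procedures}

For equicorrelation $\rho\in(0,1)$, Dey \cite{Dey} gives limiting zero results for Hochberg's procedure (when $\alpha<1/2$) and for Hommel's procedure, by separate arguments. Both are special cases of the next theorem.

\begin{theorem}\label{hh}
Assume that $0<\liminf\rho_{ij}\le\limsup\rho_{ij}<1$ and $\mu^\star<\infty$. Let $T$ be Hochberg's or Hommel's procedure at any level $\alpha\in(0,1)$. Then, whichever hypotheses are true,
$$\lim_{n\to\infty}FWER_T(n,\alpha,\Sigma_n)=\lim_{n\to\infty}\PP(R_n(T)\ge1)=0.$$
\end{theorem}

The equicorrelated case needs no comparison inequality. To go beyond it we use the following result of Slepian \cite{Slepian}.

\begin{theorem}\label{slepian}
Let $\xi$ and $\eta$ be centered normal vectors in $\mathbb{R}^k$ with unit variances. If $\EE\xi_i\xi_j\le\EE\eta_i\eta_j$ for all $i,j$, then $\PP(\max_i\xi_i\le t)\le\PP(\max_i\eta_i\le t)$ for every real $t$.
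\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{hh}}]
Let $N$ be the number of $p$-values that exceed $\alpha$.

\smallskip
\emph{Step 1. If $N\ge1$ and $T$ makes a rejection, then $P_{(1)}\le\alpha/N$.}
A rejection by Hochberg's procedure requires $P_{(i)}\le\alpha/(n-i+1)$ for some $i$. Then $P_{(i)}\le\alpha$, so $N\le n-i$, and the claim follows. For Hommel's procedure, $P_{(n-N+l)}>\alpha\ge l\alpha/N$ for $l=1,\dots,N$. Thus $J$ exists and $J\ge N$, and the claim follows again.

\smallskip
\emph{Step 2. With high probability, $N$ is of order $n$.}
Choose $m'$ and $\tau\in(0,1)$ such that $\rho_{ij}\le\tau$ for all distinct $i,j\ge m'$. Put $a=\Psi^{-1}(\alpha)-\mu^\star$, so that $P_i\le\alpha$ implies $Y_i\ge a$. Let $\eta_i=\sqrt\tau Z_0+\sqrt{1-\tau}\,Z_i$, where $Z_0,Z_1,\dots$ are independent standard normal variables. For any block $B$ of $k$ indices from $\{m',\dots,n\}$,
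$$\PP\Big(\min_{i\in B}Y_i\ge a\Big)\le\PP\Big(\min_{1\le i\le k}\eta_i\ge a\Big)
=\EE\bigg[\Psi\Big(\frac{a-\sqrt\tau Z_0}{\sqrt{1-\tau}}\Big)^{k}\bigg]=:q_k.$$
Under equicorrelation we take $\tau=\rho$, and the inequality is an identity. In general it is Theorem \ref{slepian}, applied to the negatives of the two vectors. Since $0<\Psi<1$, bounded convergence gives $q_k\to0$ as $k\to\infty$.

Fix $k$. For large $n$, choose $b=\lceil n/(2k)\rceil$ disjoint blocks of this kind. Let $L$ count the blocks in which every $p$-value is at most $\alpha$. Then $\EE L\le bq_k$, so $\PP(L\ge b/2)\le2q_k$ by Markov's inequality. Each of the other blocks contains a $p$-value above $\alpha$. Hence $L<b/2$ implies $N\ge b-L>n/(4k)$.

\smallskip
The two steps show that, for each fixed $k$ and all large $n$,
$$\PP(R_n(T)\ge1)\le2q_k+\PP\big(P_{(1)}\le4k\alpha/n\big).$$
By Lemma \ref{key}, the upper limit of the left side is at most $2q_k$. Letting $k\to\infty$ and using \eqref{fwer} completes the proof.
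\end{proof}

\begin{remark}
The condition $\limsup\rho_{ij}<1$ cannot simply be dropped. If every $\rho_{ij}$ equals $1$, the $p$-values coincide under the global null. Both procedures then reject exactly when $P_1\le\alpha$, so their FWER is $\alpha$ for every $n$.
\end{remark}

\section{Power Analysis}

The power considered in \cite{Dey} is the probability of at least one correct rejection:
$$AnyPwr_T=\PP\big(R_n(T)-V_n(T)\ge1\big).$$
This is at most $\PP(R_n(T)\ge1)$, which gives the following.

\begin{corollary}
Under the assumptions of Theorem \ref{main} or of Theorem \ref{hh}, $AnyPwr_T\to0$ as $n\to\infty$.
\end{corollary}

\section{Concluding Remarks}

All the limits above have the same cause. A step-down procedure that is valid under independence rejects nothing unless some $p$-value is $O(1/n)$. Under the assumptions of Theorem \ref{hh}, the same holds with high probability for Hochberg's and Hommel's procedures. A single statistic whose correlations with the others are bounded below by a positive constant already makes so small a $p$-value unlikely.

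The Benjamini--Hochberg procedure is outside the reach of this argument, since it can reject on the strength of many moderately small $p$-values. We have not revisited the results of \cite{Dey} on that procedure, or those on independent statistics. It would be interesting to know which non-normal models admit an equally direct proof of Lemma \ref{key}.

\end{document}
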